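\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blockdiag}{blockdiag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Popt}{P^{\mathrm{opt}}}
\newcommand{\Lc}{L^{\mathrm{com}}}

\title{Local Optimal Load Frequency Control with Stochastic Wind Power: A Corrected Theorem and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Silani, Cucuzzella, Scherpen and Yazdanpanah stated a theorem on frequency regulation and economic dispatch in power networks containing Doubly Fed Induction Generators (DFIGs) driven by stochastic wind. We show that it is false as printed: the rotor controller is singular, and solutions starting arbitrarily close to the operating point can cease to exist in finite time. We then prove its conclusion for the same plant, with physically signed parameters, and the same distributed controller, after two corrections. The rotor controller is replaced by an explicit polynomial feedback, and a misplaced factor is removed from the steady-state voltage condition. Convergence is local and holds with probability tending to one as the initial state approaches the operating point. The proof integrates one deterministic inequality along each wind path. It needs no stochastic passivity, no invariance principle, and neither of the two original assumptions on rotor speed and wind parameters.
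\end{abstract}

\section{Introduction}

A power network must keep its frequency at the nominal value and should share the load among its generators at least cost. The two tasks together are known as Optimal Load Frequency Control (OLFC). For conventional generation, Trip, B\"urger and De Persis \cite{TBD} treat OLFC with an energy function that includes the voltage dynamics. Trip and De Persis \cite{TD} add turbine-governors and introduce the consensus controller used below. A strict Lyapunov function for a related controller is constructed in \cite{WDM}.

Silani \emph{et al.} \cite{SCSY} extend this setting to DFIG-based wind turbines whose wind speed obeys a Stochastic Differential Equation (SDE). Their main result \cite[Theorem~1]{SCSY} asserts local stochastic convergence to zero frequency deviation and optimal generation. Its proof combines two passivity lemmas from \cite{TBD,TD}, a stochastic passivity property of the turbine, a stochastic invariance principle and an analysis of the limit set. We know of no other proof, and of no published correction.

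\subsection{Motivation and Contributions}

Our aim is a simpler proof of that result. It cannot be proved verbatim, because it is false as printed (Proposition~\ref{prop:false}). We therefore prove a corrected statement, which differs from the printed one in two places.
\begin{itemize}
\item[(a)] The singular rotor controller \cite[(24a), (24b)]{SCSY} is replaced by a polynomial feedback that uses no additional information.
\item[(b)] The steady-state voltage condition is taken in its original form \cite[Assumption~2]{TBD}. The version in \cite{SCSY} contains an extra factor and admits unstable operating points (Remark~\ref{rem:chi}).
\end{itemize}
The plant, the wind model, the distributed controller and the objectives are unchanged. We make explicit the physical conditions on the parameters, and that there is at least one wind area (Section~\ref{sec:model}). Assumptions~3 and~4 of \cite{SCSY}, which bound the rotor speed and restrict the wind parameters, are dropped.

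Three observations make the proof short: (i) the wind SDE has an explicit solution, so on almost every path the wind is just a square-integrable disturbance; (ii) in stator-flux coordinates the turbine can be stabilized independently of the network; (iii) a wind area then anchors the consensus dynamics, so the network dissipation is positive definite in the network variables that have to converge, and no limit set needs to be identified.

The network storage function comes from \cite{TBD,TD}, and we verify every property of it that we use. Flux coordinates and cancellation of the rotor nonlinearities are standard for DFIGs (see for instance \cite{TGJ}). The auxiliary variable in our rotor controller is an instance of forwarding \cite{MP}, and (iii) is the familiar pinning argument of leader-follower consensus.

\subsection{Notation}

We write $\jj$ for the imaginary unit, $a^*$ for the conjugate of $a$, and identify $\mathbb{C}$ with $\R^2$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and $[a]$ is the diagonal matrix with diagonal $a$. Absolute values, sines and cosines act entrywise. A bar marks a value at the operating point, and $\Delta a:=a-\bar a$. The subscripts $c$ and $w$ select the conventional and the wind areas. The letters $c,C$ also stand for positive constants that depend only on the model and the operating point and may change from line to line.

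\section{Problem Formulation}\label{sec:model}

This section restates the model and the objectives of \cite{SCSY}. The conditions on the parameters given here hold throughout.

\subsection{Power Network Model}

The network is a connected graph with $n$ areas, $m$ lines and incidence matrix $\A$. It has $n_c$ conventional areas and $n_w\geq1$ wind areas. The angle differences $\theta\in\R^m$, frequency deviations $\omega\in\R^n$ and voltages $V\in\R^n$ satisfy
\begin{equation}\label{net}
\begin{split}
\dot\theta&=\A^\top\omega\\
\tau_p\dot\omega&=-\psi\omega+P-P_l-\A\Upsilon(V)\sin\theta\\
\tau_v\dot V&=-\chi_dE(\theta)V+\bar E_f.
\end{split}
\end{equation}
Here $P=\col(P_c,P_w)$ is the generated power, the load $P_l$ and the exciter voltage $\bar E_f$ are constant, and $\tau_p,\tau_v,\psi,\chi_d$ are positive diagonal matrices. The matrix $\Upsilon(V)$ is diagonal and $E(\theta)$ is symmetric, with $E_{ii}=\chi_{di}^{-1}-B_{ii}$. If line $k$ joins areas $i$ and $l$ and has susceptance $B_{il}>0$, then
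\[
\Upsilon_{kk}=V_iV_lB_{il},\qquad E_{il}=-B_{il}\cos\theta_k .
\]
All other entries of $E$ are zero.

\subsection{Turbine-Governor Model}

Conventional generation obeys
\begin{equation}\label{gov}
\tau_c\dot P_c=-P_c-\xi^{-1}\omega_c+u_c,
\end{equation}
with input $u_c$ and positive diagonal matrices $\tau_c,\xi$.

\subsection{DFIG-Based Wind Turbine Model}

We omit the area index when discussing a single turbine. Combine the $d$ and $q$ components of the stator current, rotor current and rotor voltage into
\[
\iota_s=\iota_{ds}+\jj\iota_{qs},\quad
\iota_r=\iota_{dr}+\jj\iota_{qr},\quad
u=V_{dr}+\jj V_{qr}.
\]
With rotor speed $f$ and state $x=(\iota_s,\iota_r,f)$, the model \cite[(7)]{SCSY} reads
\begin{equation}\label{dfig}
\begin{split}
\dot\iota_s&=h_s(x)+b_su,\qquad \dot\iota_r=h_r(x)+b_ru\\
2H\dot f&=T_m(\tilde v)-X_m\im(\iota_s^*\iota_r)\\
P_w&=-X_uf\im\iota_r,
\end{split}
\end{equation}
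where $K=X_sX_r-X_m^2$, $b_s=-f_bX_m/K$, $b_r=f_bX_s/K$,
\begin{align*}
\tfrac{K}{f_b}h_s={}&-\big(R_sX_r+\jj(K+X_m^2f)\big)\iota_s\\
&+X_m(R_r-\jj X_rf)\iota_r+X_rV_t,\\
\tfrac{K}{f_b}h_r={}&X_m(R_s+\jj X_sf)\iota_s\\
&-\big(R_rX_s+\jj(K-X_sX_rf)\big)\iota_r-X_mV_t,
\end{align*}
and $T_m(\tilde v)=k_T(v+\tilde v)^2$. The constant $k_T$ is $\frac12\rho\pi r^3C_Q$ in the notation of \cite{SCSY}. The resistances, the reactances and $K,f_b,H,k_T$ are positive. The predicted wind speed $v$ and the terminal voltage $V_t$ are real constants, not both zero. The wind fluctuation solves the It\^o equation
\begin{equation}\label{wind}
d\tilde v=-\mu\tilde v\,dt+\sigma\tilde v\,d\beta,\qquad \mu,\sigma>0,
\end{equation}
where $\beta$ is a standard Brownian motion. The Brownian motions of different areas need not be independent.

\subsection{Control Objectives}

Up to a constant, the net cost is $\frac12P^\top QP+Z^\top P$, with $Q$ positive and diagonal. Its minimizer under the balance constraint $\one^\top(P-P_l)=0$ is
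\begin{equation}\label{opt}
\Popt=Q^{-1}\Big(\frac{\one\one^\top(P_l+Q^{-1}Z)}{\one^\top Q^{-1}\one}-Z\Big).
\end{equation}

\begin{objective}\textbf{(Frequency regulation).}\label{obj1}
$\lim_{t\to\infty}\omega(t)=0$.
\end{objective}

\begin{objective}\textbf{(Economic dispatch).}\label{obj2}
$\lim_{t\to\infty}P(t)=\Popt$.
\end{objective}

\begin{assumption}\textbf{(Operating point).}\label{ass1}
For some constant inputs and $\tilde v=0$, system \eqref{net}--\eqref{dfig} has a steady state $(\bar\theta,\bar\omega,\bar V,\bar P_c,\bar x)$ with $\bar\omega=0$ and $\bar P=\Popt$.
\end{assumption}

\begin{assumption}\textbf{(Steady-state angles and voltages).}\label{ass2}
We have $\bar V\in\R^n_{>0}$, $\bar\theta\in(-\frac\pi2,\frac\pi2)^m$ and
\begin{equation}\label{schur}
E(\bar\theta)-\Omega\big(\Upsilon(\bar V)[\cos\bar\theta]\big)^{-1}\Omega^\top>0,
\end{equation}
where $\Omega:=[\bar V]^{-1}|\A|\Upsilon(\bar V)[\sin\bar\theta]$.
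\end{assumption}

Condition \eqref{schur} is that of \cite[Assumption~2]{TBD}. In \cite[(16)]{SCSY} its first term is printed as $\chi_dE(\bar\theta)$. This is correction (b).

\section{Optimal Load Frequency Control}\label{sec:main}

We derive one deterministic inequality for the network and one for the turbine, and then integrate their weighted sum along each wind path.

\subsection{Dissipation in the Network and the Turbine-Governors}

We keep the distributed controller of \cite{TD} and \cite[(30)]{SCSY}:
\begin{equation}\label{cons}
\begin{split}
\tau_\delta\dot\delta&=-\delta+P-\Xi^{-1}Q\Lc(Q\delta+Z)\\
u_c&=\delta_c.
\end{split}
\end{equation}
Here $\Xi=\blockdiag(\xi,I_{n_w})$, the matrix $\tau_\delta$ is positive and diagonal, and $\Lc$ is the Laplacian of a connected undirected communication graph. Put $\bar\delta=\Popt$ and
\[
y:=\col(\omega,\Delta P_c,\Delta\delta).
\]
Following \cite{TBD,TD}, define
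\begin{align*}
U:={}&\tfrac12V^\top E(\theta)V-V^\top\chi_d^{-1}\bar E_f-\theta^\top\Upsilon(\bar V)\sin\bar\theta,\\
S:={}&U-\bar U+\tfrac12y^\top\blockdiag(\tau_p,\xi\tau_c,\Xi\tau_\delta)\,y .
\end{align*}

\begin{lemma}\textbf{(Network inequality).}\label{lem:net}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. At the operating point, the function $S(\theta,V,y)$ has value zero, gradient zero and a positive definite Hessian. For any continuous signal $P_w$, the solutions to \eqref{net}, \eqref{gov}, \eqref{cons} satisfy
\begin{equation}\label{Sineq}
\dot S\leq-c\|y\|^2+C\|\Delta P_w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The gradients
\begin{align*}
\nabla_\theta U&=\Upsilon(V)\sin\theta-\Upsilon(\bar V)\sin\bar\theta,\\
\nabla_VU&=E(\theta)V-\chi_d^{-1}\bar E_f
\end{align*}
vanish at the operating point. The Hessian of $U$ there is
\[
\begin{pmatrix}\Upsilon(\bar V)[\cos\bar\theta]&\Omega^\top\\ \Omega&E(\bar\theta)\end{pmatrix}.
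\]
Its upper left block and the Schur complement of that block are positive definite by Assumption~\ref{ass2}. This proves the first claim.

By \eqref{opt}, $Q\bar\delta+Z$ is a multiple of $\one$, so $\Lc$ annihilates it. Subtracting the steady-state equations therefore gives
\begin{align*}
\dot\theta&=\A^\top\omega,\qquad \tau_v\dot V=-\chi_d\nabla_VU,\\
\tau_p\dot\omega&=-\psi\omega+\Delta P-\A\nabla_\theta U,\\
\xi\tau_c\dot P_c&=-\xi(\Delta P_c-\Delta\delta_c)-\omega_c,\\
\Xi\tau_\delta\dot\delta&=\Xi(\Delta P-\Delta\delta)-Q\Lc Q\Delta\delta .
\end{align*}
In $\dot S$, the terms $\pm\omega^\top\A\nabla_\theta U$ and $\pm\omega_c^\top\Delta P_c$ cancel, leaving
\begin{equation}\label{Sdot}
\begin{split}
\dot S={}&-\nabla_VU^\top\tau_v^{-1}\chi_d\nabla_VU-D(y)\\
&+(\omega_w+\Delta\delta_w)^\top\Delta P_w,
\end{split}
\end{equation}
where
\begin{align*}
D(y):={}&\omega^\top\psi\omega+\|\xi^{1/2}(\Delta P_c-\Delta\delta_c)\|^2\\
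&+\|\Delta\delta_w\|^2+(Q\Delta\delta)^\top\Lc Q\Delta\delta .
\end{align*}
All four terms of $D$ are nonnegative. If $D(y)=0$, then $\omega=0$, $\Delta P_c=\Delta\delta_c$, and $Q\Delta\delta$ is a multiple of $\one$ that vanishes at the wind areas. As $n_w\geq1$, this forces $y=0$. Thus the quadratic form $D$ is positive definite, and Young's inequality applied to the last term of \eqref{Sdot} gives \eqref{Sineq}.
\end{proof}

\subsection{Stabilization of the DFIG-Based Wind Turbine}

In the combination $X_s\dot\iota_s+X_m\dot\iota_r$, all terms containing $u$, $f$ or $R_r$ cancel:
\[
X_s\dot\iota_s+X_m\dot\iota_r=f_b\big(V_t-R_s\iota_s-\jj(X_s\iota_s+X_m\iota_r)\big).
\]
In terms of the scaled stator flux $\phi:=\frac{X_m}{X_s}(X_s\iota_s+X_m\iota_r)$, we thus have
\begin{equation}\label{flux}
\begin{split}
\dot\phi&=-\alpha\phi+\kappa\iota_r+f_bX_mV_t/X_s\\
2H\dot f&=T_m(\tilde v)-\im(\phi^*\iota_r),
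\end{split}
\end{equation}
with $\alpha:=f_b(R_s/X_s+\jj)$ and $\kappa:=f_bR_sX_m^2/X_s^2$. The numbers $\re\alpha$, $\im\alpha$ and $\kappa$ are positive. Define a complex constant $g$ and a real variable $s$ by
\[
g:=\bar\phi-\frac{\kappa\bar\iota_r}{\alpha^*},\qquad
s:=2H\Delta f+\im\frac{\bar\iota_r^*\Delta\phi}{\alpha}.
\]
The second term of $s$ is chosen to remove the flux from the linear part of $\dot s$. Our rotor controller, which is correction (a), is
\begin{equation}\label{rotor}
u=b_r^{-1}\big(-h_r(x)-\Delta\iota_r+\jj gs\big).
\end{equation}
It is a polynomial of degree two in $x$ and does not measure the wind. Like the controller of \cite{SCSY}, it requires $\bar x$.

\begin{lemma}\textbf{(Turbine inequality).}\label{lem:dfig}
Let Assumption~\ref{ass1} hold and put $\Delta T:=T_m(\tilde v)-T_m(0)$. There is a positive definite quadratic form $W(\Delta x)$ such that the solutions to \eqref{dfig}, \eqref{rotor} satisfy
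\begin{equation}\label{Wineq}
\dot W\leq-\|\Delta x\|^2+C|\Delta T|^2
\end{equation}
whenever $x$ lies in a fixed neighborhood of $\bar x$.
\end{lemma}

\begin{proof}
The variables $(\Delta\iota_r,s,\Delta\phi)$ are an invertible real-linear function of $\Delta x$. The deviation of the electrical torque $\im(\phi^*\iota_r)$ equals
\[
\im(\bar\phi^*\Delta\iota_r)-\im(\bar\iota_r^*\Delta\phi)+\im(\Delta\phi^*\Delta\iota_r),
\]
so \eqref{dfig}, \eqref{flux} and \eqref{rotor} give
\begin{equation}\label{tri}
\begin{split}
\Delta\dot\iota_r&=-\Delta\iota_r+\jj gs\\
\dot s&=-\im(g^*\Delta\iota_r)-\im(\Delta\phi^*\Delta\iota_r)+\Delta T\\
\Delta\dot\phi&=-\alpha\Delta\phi+\kappa\Delta\iota_r .
\end{split}
\end{equation}

We claim that $g\neq0$. Otherwise the steady-state torque balance would read
\[
k_Tv^2=\im(\bar\phi^*\bar\iota_r)=\kappa|\bar\iota_r|^2\im(1/\alpha).
\]
Since $\im(1/\alpha)<0$, this gives $v=0$ and $\bar\iota_r=0$. Then $\bar\phi=0$, and $V_t=0$ by \eqref{flux}. But $v$ and $V_t$ are not both zero.

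We may therefore use the real coordinates $a+\jj p:=g^*\Delta\iota_r$. The linear part of the first two equations of \eqref{tri}, with $\Delta T=0$, becomes
\[
\dot a=-a,\qquad \dot p=-p+|g|^2s,\qquad \dot s=-p .
\]
Hence $\Delta\dot x=F\Delta x+O(\|\Delta x\|^2+|\Delta T|)$, where $F$ has characteristic polynomial
\[
(\lambda+1)(\lambda^2+\lambda+|g|^2)(\lambda+\alpha)(\lambda+\alpha^*).
\]
All its roots have negative real part. Thus $M:=2\int_0^\infty e^{F^\top t}e^{Ft}dt$ is positive definite and $F^\top M+MF=-2I$. For $W:=\Delta x^\top M\Delta x$ we obtain
\[
\dot W\leq-2\|\Delta x\|^2+C\|\Delta x\|^3+C\|\Delta x\|\,|\Delta T|,
\]
and Young's inequality gives \eqref{Wineq} for small $\|\Delta x\|$.
\end{proof}

\subsection{Closed-Loop Analysis}

From now on $x$, $\tilde v$ and $\Delta T$ collect the variables of all wind areas, and $z:=\col(\theta,V,\omega,P_c,\delta,x)$.

\begin{theorem}\textbf{(Stability and convergence in probability).}\label{thm}
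Consider system \eqref{net}--\eqref{wind}, with parameters as in Section~\ref{sec:model}, under the controllers \eqref{cons} and \eqref{rotor}. Let Assumptions~\ref{ass1} and~\ref{ass2} hold. For every $\varepsilon>0$ there is $\eta>0$ such that, if
\[
\|\Delta z(0)\|^2+\|\tilde v(0)\|^2\leq\eta^2,
\]
then with probability at least $1-\varepsilon$ both of the following hold:
\begin{itemize}
\item[(i)] the solution exists for all $t\geq0$ and satisfies $\|\Delta z(t)\|^2+\|\tilde v(t)\|^2\leq\varepsilon^2$;
\item[(ii)] $\omega\to0$, $P\to\Popt$, $\delta\to\Popt$ and $x\to\bar x$, so Objectives~\ref{obj1} and~\ref{obj2} are achieved.
\end{itemize}
\end{theorem}

\begin{proof}
The solution to \eqref{wind} in area $i$ is the geometric Brownian motion $\tilde v_i(t)=\tilde v_i(0)Y_i(t)$, where
\[
Y_i(t)=\exp\big(\sigma_i\beta_i(t)-(\mu_i+\tfrac12\sigma_i^2)t\big).
\]
Almost surely $\beta_i(t)/t\to0$ (see \cite{KS} for both facts), so every $Y_i$ is continuous and decays exponentially. Fix such a path. Then $z$ solves an ordinary differential equation with smooth right-hand side and continuous input $\tilde v$.

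Near $\bar x$ we have $\|\Delta P_w\|\leq C\|\Delta x\|$. Let $\mathcal S:=S+k\sum_iW_i$, with $k$ a sufficiently large constant. By Lemmas~\ref{lem:net} and~\ref{lem:dfig}, on some ball $\|\Delta z\|\leq\varrho<1$,
\begin{equation}\label{total}
\begin{gathered}
c\|\Delta z\|^2\leq\mathcal S\leq C\|\Delta z\|^2,\\
\dot{\mathcal S}\leq-c\big(\|y\|^2+\|\Delta x\|^2\big)+C\|\Delta T\|^2 .
\end{gathered}
\end{equation}
For $\eta<\varrho$ we also have $|\tilde v_i|\leq\eta Y_i$ and
\[
|\Delta T_i|=k_{Ti}|\tilde v_i(2v_i+\tilde v_i)|\leq C\eta(Y_i+Y_i^2).
\]
Integrating \eqref{total} shows that, as long as $z$ stays in the ball,
\begin{equation}\label{key}
\|\Delta z(t)\|^2+\|\tilde v(t)\|^2+\int_0^t\!\big(\|y\|^2+\|\Delta x\|^2\big)\leq\Gamma\eta^2,
\end{equation}
where
\[
\Gamma:=C+\sum_i\Big(\sup_{t\geq0}Y_i^2+C\int_0^\infty(Y_i+Y_i^2)^2dt\Big).
\]
The random variable $\Gamma$ is almost surely finite and depends neither on $\eta$ nor on the initial state.

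We may assume $\varepsilon<\varrho$. Choose $\eta<\varepsilon$ so small that the event $\{\Gamma\eta^2\leq\varepsilon^2\}$ has probability at least $1-\varepsilon$. On this event \eqref{key} prevents $z$ from reaching the boundary of the ball, which proves (i). Then $\dot z$ is bounded, so $\|y\|^2+\|\Delta x\|^2$ is Lipschitz in time. It is integrable by \eqref{key}. A nonnegative, integrable, Lipschitz function on $[0,\infty)$ tends to zero (Barbalat's lemma \cite[Lemma~8.2]{Kh}). Hence $y\to0$ and $x\to\bar x$, and the latter gives $P_w\to\Popt_w$. This proves (ii).
\end{proof}

\begin{remark}\textbf{(Mode of convergence).}
Stochastic convergence is not defined in \cite{SCSY}. Theorem~\ref{thm} uses the standard local meaning, which is the one provided by a Lyapunov function with a local minimum, such as the one sought there. We do not claim convergence with probability one from every point of a fixed neighborhood.
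\end{remark}

\begin{remark}\textbf{(Feedback from the network).}
The turbine may also respond to $\omega_i$ and $\delta_i$, as it does in \cite{SCSY}. Adding $k_1\omega_i+k_2\Delta\delta_i$ to \eqref{rotor} changes $\dot{\mathcal S}$ by at most $C(|k_1|+|k_2|)\|\Delta x\|\|y\|$. For sufficiently small gains, \eqref{total} and hence Theorem~\ref{thm} remain valid.
\end{remark}

\section{Counterexamples}\label{sec:counter}

This section justifies corrections (a) and (b). It is not used in the proof of Theorem~\ref{thm}.

The printed rotor controller \cite[(24a), (24b)]{SCSY} has the form
\begin{equation}\label{printed}
u=-\frac{N_d+\jj N_q}{\ell},\qquad
\ell:=\Delta\iota_{dr}-\frac{X_m}{X_r}\Delta\iota_{ds},
\end{equation}
where $N_d$ and $N_q$ are real polynomials in the state. At the operating point $\ell=0$ and $N_q=0$, while $N_d$ takes the value
\begin{equation}\label{Nbar}
\begin{split}
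\bar N_d={}&\Big(\bar\iota_{ds}-\frac{X_m}{X_s}\bar\iota_{dr}\Big)V_t+2\bar fX_m\im(\bar\iota_s^*\bar\iota_r)\\
&+X_m\Big(\frac{R_r}{X_r}+\frac{R_s}{X_s}\Big)\re(\bar\iota_s^*\bar\iota_r)\\
&+2\big(R_s|\bar\iota_s|^2+R_r|\bar\iota_r|^2\big)\\
&+\frac{K}{f_bX_r}\big(\bar\iota_{ds}^2\re\bar h_s+\bar\iota_{qs}^2\im\bar h_s\big)\\
&+\frac{K}{f_bX_s}\big(\bar\iota_{dr}^2\re\bar h_r+\bar\iota_{qr}^2\im\bar h_r\big).
\end{split}
\end{equation}
If $\tilde v(0)=0$, then $\tilde v\equiv0$ and the closed loop is deterministic. By a solution we then mean a locally absolutely continuous function that has $\ell\neq0$ and satisfies the equations at almost every time. In particular, this definition does not forbid crossing the hyperplane $\ell=0$.

\begin{proposition}\textbf{(Failure of the printed theorem).}\label{prop:false}
There is a two-area system satisfying the assumptions of \cite[Theorem~1]{SCSY} with the following property. Under the controllers \eqref{cons} and \eqref{printed}, every neighborhood of the operating point contains an initial state whose solution ends in finite time at a state with $\omega\neq0$ and cannot be continued.
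\end{proposition}

\begin{proof}
Take one conventional area and one wind area, with
\begin{gather*}
B_{12}=1,\quad B_{11}=B_{22}=-2,\quad \chi_d=Q=I,\\
Z=0,\quad P_l=\tfrac32\one,\quad \bar E_f=2\cdot\one,\\
X_s=X_r=2,\quad X_u=\tfrac12,\quad f_b=\mu=3,
\end{gather*}
and all remaining free parameters equal to one. Then $K=3$, $b_s=-1$, $b_r=2$ and $\Popt=\frac32\one$. Let
\begin{gather*}
\bar\theta=0,\quad\bar V=\one,\quad\bar f=1,\quad\bar u_c=\bar P_c=\tfrac32,\\
\bar\iota_s=\jj,\qquad\bar\iota_r=\bar u=-1-3\jj .
\end{gather*}
Substitution gives $\bar h_s=-1-3\jj$, $\bar h_r=2+6\jj$, $\im(\bar\iota_s^*\bar\iota_r)=1=T_m(0)$ and $\bar P_w=\frac32$. Also $E(0)\one=\bar E_f$, so Assumption~\ref{ass1} holds. Both versions of Assumption~\ref{ass2} reduce to $E(0)>0$, which holds because $E(0)$ has eigenvalues $2$ and $4$. Assumptions~3 and~4 of \cite{SCSY} require $|f|<\bar\gamma$ and $\mu+\bar f>\sigma^2/2+v+\bar\gamma$. With $\bar\gamma=2$ the latter reads $4>\frac72$, and the former holds along the solutions constructed below.

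Formula \eqref{Nbar} gives
\[
\bar N_d=\tfrac12+2-3+22-\tfrac32+28=48 .
\]
Let $\tilde v(0)=0$. Wherever $\ell\neq0$,
\[
\ell\dot\ell=\ell\re\big(h_r-\tfrac12h_s\big)-\tfrac52N_d .
\]
The right-hand side is continuous and equals $-120$ at the operating point. Hence there are a ball $\|\Delta z\|\leq\varrho<1$ and a constant $C_0$ such that, in this ball and for $\ell\neq0$,
\begin{equation}\label{crash}
\tfrac{d}{dt}\ell^2\leq-200,\qquad \|\dot z\|\leq100\,C_0/|\ell| .
\end{equation}
Choose an initial state with
\[
\|\Delta z(0)\|<\varrho/2,\qquad 0<C_0\ell(0)<\|\omega(0)\| .
\]
Such states exist arbitrarily close to the operating point. While $z$ is in the ball and $\ell>0$, \eqref{crash} gives $\|\dot z\|\leq-C_0\dot\ell$. The state therefore travels a distance of at most $C_0\ell(0)<\|\omega(0)\|<\varrho/2$, so it stays inside the ball and $\omega$ stays away from zero. By \eqref{crash}, it reaches $\ell=0$ at a time $t_*\leq\ell(0)^2/200$. A continuation would satisfy $\frac{d}{dt}\ell^2\leq-200$ almost everywhere just after $t_*$, making $\ell^2$ negative.
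\end{proof}

\begin{remark}\textbf{(Two repairs that fail).}
Saturating $1/\ell$ does not restore the operating point. Any finite gain in its place gives $V_{qr}=0$ there, whereas the example needs $\bar V_{qr}=-3$.

Nor can one keep the storage function \cite[(26)]{SCSY} and change only the feedback. That function is a positive combination of $|\Delta\iota_s|^2$, $|\Delta\iota_r|^2$, $(\Delta f)^2$, $\tilde v^2$ and $(\Delta\delta_i)^2$. At a state where only $\Delta f$ is nonzero among these variables, $\dot f=0$, so its It\^o derivative is zero for every value of $u$. The supply rate there is
\[
-\omega_i\Delta P_{wi}=\omega_iX_u\bar\iota_{qr}\Delta f,
\]
which is negative for one sign of $\omega_i$ if $\Popt_{wi}\neq0$. In that case no feedback defined on a neighborhood of the operating point gives the passivity inequality of \cite[Proposition~1]{SCSY}.
\end{remark}

\begin{remark}\textbf{(The factor $\chi_d$).}\label{rem:chi}
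Theorem~\ref{thm}(i) fails if $E(\bar\theta)$ in \eqref{schur} is replaced by $\chi_dE(\bar\theta)$. In the example above, take instead $\chi_d=2I$, $B_{11}=B_{22}=-\frac32$ and $\bar\theta=\arcsin\frac45$, with $\bar E_f=\frac{14}5\one$ and $P_l=\frac32\one-\frac45\A$. Assumption~\ref{ass1} still holds. The matrix subtracted in \eqref{schur} is $\frac{16}{15}\one\one^\top$. The printed condition holds, with eigenvalues $\frac23$ and $\frac{26}5$, but the matrix in \eqref{schur} has eigenvalues $-\frac{11}{15}$ and $\frac{13}5$. So $U$ has a nondegenerate saddle, and $S<0$ at states arbitrarily close to the operating point.

Start at such a state with $x=\bar x$ and $\tilde v=0$, so that $\Delta P_w\equiv0$ under \eqref{rotor}. By \eqref{Sdot}, $S$ is nonincreasing. A solution along which $S$ is constant has $y=0$ and $\nabla_VU=0$, hence also $\A\nabla_\theta U=0$. As there is a single line, it sits at a critical point of $U$. If our solution stayed in a sufficiently small ball, its limit set would thus be the operating point alone, where $S=0$. This contradicts $S\leq S(0)<0$, so the operating point is unstable. We make no claim about the eventual behavior of solutions that leave the ball.
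\end{remark}

\section{Conclusion}

The main theorem of \cite{SCSY} fails for its printed rotor controller. With the polynomial controller \eqref{rotor} and the voltage condition of \cite{TBD}, the same network achieves frequency regulation and economic dispatch locally and in probability, for all positive wind parameters $\mu,\sigma$ and without a prior bound on the rotor speed. The proof consists of two deterministic inequalities and the explicit formula for the wind.

\end{document}
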